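\documentclass[amsmath,amssymb,aps,prx,10pt]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\Lopt}{\Lambda_{\mathrm{opt}}}

\begin{document}

\title{A Short Proof of Sparse Recovery by Quantum Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bellante, Vanerio, and Zanero showed that Quantum Orthogonal Matching Pursuit (QOMP) recovers the support of a state that is $K$-sparse in an incoherent dictionary of $m$ vectors, with a number of queries proportional to $\sqrt m/\epsilon$ at error $\epsilon$.
We give a short proof of their theorem, with the same hypotheses and the same greedy loop, by implementing each iteration more directly.
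An average of Grover iterates fixes the residual and shrinks the rest of the state by half, as a telescoping sum shows.
Repeating it prepares the unnormalized residual, after which every number that QOMP needs is a single amplitude.
The only quantum results we import are amplitude estimation and maximum finding.
The query bounds hold in the worst case, and the conditioning parameter of the original statement can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Learning an $n$-dimensional pure state to $\ell_2$ error $\epsilon$ takes $\widetilde\Theta(n/\epsilon)$ uses of a unitary that prepares it~\cite{ACGN}.
A state built from a few vectors of a known dictionary can be much cheaper to learn.
Bellante, Vanerio, and Zanero~\cite{BVZ} made this precise with Quantum Orthogonal Matching Pursuit (QOMP).
For an incoherent dictionary of size $O(n)$ and polylogarithmic sparsity, their main theorem finds the relevant vectors with $\Ot(\sqrt n/\epsilon)$ queries.

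The algorithm is easy to describe: it keeps adding the dictionary vector that has the largest overlap with the unexplained part of the state, called the \emph{residual}.
Its analysis is long because the residual is handled as a difference of two vectors, one of which has to be constructed, normalized, and have its norm estimated.
This suggests a question:
\begin{center}
\emph{Is there an elementary circuit that prepares the residual itself, at the same cost?}
\end{center}

\medskip
\emph{This work.}~We give such a circuit and use it to reprove the recovery theorem~\cite[Theorem~40]{BVZ}.
The proof has four steps:
(i) averaged Grover iterates prepare the residual (Lemma~\ref{lem:residual});
(ii) its norm and overlaps are then amplitudes, which gives the cost of an iteration (Theorem~\ref{thm:iteration});
(iii) incoherence separates the correct vectors from the others (Lemma~\ref{lem:gap});
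(iv) an induction gives the result (Theorem~\ref{thm:main}).
No result of Ref.~\cite{BVZ} is used.

\medskip
\emph{Outline.}~Section~\ref{sec:sparse} reviews the problem and compares the two proofs.
Section~\ref{sec:background} states the imported primitives.
Section~\ref{sec:qomp} implements an iteration, Section~\ref{sec:gap} proves the separation, and Section~\ref{sec:main} combines them.

\section{Notation}

Let $[m]=\{0,\dots,m-1\}$.
A dictionary is a matrix $D\in\C^{n\times m}$ whose columns $d_j$, the \emph{atoms}, are unit vectors.
Its mutual incoherence is $\mu=\max_{i\ne j}|\inner{d_i}{d_j}|$, and we read $1/0$ as $\infty$.
Inner products are conjugate-linear in the first argument, and vector norms are Euclidean.
The target is a unit vector $s\in\C^n$.

For $\Lambda\subseteq[m]$, the matrix $D_\Lambda$ consists of the atoms indexed by $\Lambda$, and $E_\Lambda$ is their span.
The residual
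\[
r_\Lambda=s-D_\Lambda D_\Lambda^+s
\]
is the orthogonal projection of $s$ onto $E_\Lambda^\perp$, so $\|r_\Lambda\|$ is the distance from $s$ to $E_\Lambda$.
We write $\sigma_{\min}$ for the least nonzero singular value.
Thus each $v\in E_\Lambda$ equals $D_\Lambda x$ for some $x$ with $\|x\|\le\|v\|/\sigma_{\min}(D_\Lambda)$.
The notation $\Ot$ hides factors polylogarithmic in the parameters and their inverses.

\section{Sparse recovery}
\label{sec:sparse}

Finding the fewest atoms that represent a signal is NP-hard~\cite{Natarajan}.
For incoherent dictionaries, the greedy Orthogonal Matching Pursuit algorithm~\cite{PRK} nevertheless succeeds, as shown by Tropp~\cite{Tropp} and, with noise, by Donoho, Elad, and Temlyakov~\cite{DET}.
QOMP carries this method over to signals that are available only as quantum states.

\subsection{Quantum sparse recovery}

We are promised that $s\in E_{\Lopt}$ for an unknown set $\Lopt$ of size at most $K$.
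The integer $K$ is known, and we may take $K\le m$.
We are also promised that, for a given $\eta\in(0,1)$,
\begin{equation}
\label{eq:MI}
K<\frac{1-\eta}{2-\eta}\left(\frac1\mu+1\right).
\end{equation}
The task is to find $\Lambda\subseteq\Lopt$ with $\|r_\Lambda\|\le\epsilon$.
Given $0<\gamma\le\sigma_{\min}(D_{\Lopt})$, Theorem~40 of Ref.~\cite{BVZ} states that QOMP does so with high probability, using
\begin{equation}
\label{eq:BVZ}
\Ot\left(\frac{K^{3/2}\sqrt m}{\gamma\eta\epsilon}\right)\text{ queries to the state},
\qquad
\Ot\left(\frac{K^{2}\sqrt m}{\gamma\eta\epsilon}\right)\text{ queries to the dictionary},
\end{equation}
and polynomially many other operations.

\subsection{Summary of the results}

\emph{\textbf{The theorem.}}~Theorem~\ref{thm:main} gives this guarantee with the bounds~\eqref{eq:BVZ}, and also with $\gamma$ replaced by $1$.
We keep the residual, the selection rule, and the stopping rule of QOMP.
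We replace the circuits that execute these rules, and run them a constant factor more accurately than the stated tolerances.
Section~\ref{sec:margin} explains why such a margin is needed.

\emph{\textbf{The simplification.}}~The only earlier proof we know is the original one.
It block-encodes $D_\Lambda$ and applies quantum singular value transformation (QSVT)~\cite{GSLW} with a polynomial approximation of the sign function.
It then normalizes $\phi=D_\Lambda D_\Lambda^+s$ by relative-error estimation and fixed-point amplification.
Each overlap with $s-\phi$ is assembled from four Hadamard tests and an estimate of $\|\phi\|$, and a separate circuit estimates $\|s-\phi\|$.
Nine error parameters are balanced, and expected running times are converted to worst-case ones~\cite[Appendices~A--C and Theorem~40]{BVZ}.
Correctness rests on two estimates from Tropp's analysis.

Here Lemma~\ref{lem:residual} and Theorem~\ref{thm:iteration} take the place of those three appendices, with one accuracy parameter.
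Lemma~\ref{lem:gap}, proved directly, takes the place of Tropp's estimates.

\emph{\textbf{Related techniques.}}~The ingredients have well-known sources.
The circuit of Lemma~\ref{lem:residual} is the all-zero branch of repeated phase estimation on a product of two reflections, as used by Magniez, Nayak, Roland, and Santha~\cite{MNRS} following Szegedy~\cite{Szegedy}.
Its analysis uses a witness vector, as in the effective spectral gap lemma~\cite[Lemma~4.2]{LMRSS}, and the telescoping sum from the standard proof of von Neumann's mean ergodic theorem.
Transducers also analyze such products without diagonalizing them~\cite{BJY,ARZ}.
Filters onto a kernel are common in linear system solvers~\cite{LinTong,Dalzell,DLS}.
In a greedy tomography algorithm that works from copies, Arunachalam and Dutt~\cite{AD} prepare a regularized residual by QSVT and read its norm from a success probability.
Lemma~\ref{lem:gap} is the classical largest-coefficient argument~\cite{DET}, with the slack $\eta$ retained.
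Our contribution is the short proof obtained by combining these ideas.

\section{Quantum algorithms background}
\label{sec:background}

\subsection{Data access}

As in Ref.~\cite{BVZ}, the input consists of unitaries with $U_s\ket0=\ket s$ and $U_D\ket j\ket0=\ket j\ket{d_j}$ for $j\in[m]$.
Inverse and controlled calls count as queries.
No QRAM is assumed.
We use the dictionary only through the projector
\begin{equation}
\Pi=\sum_{j\in[m]}\ketbra{j}{j}\otimes\ketbra{d_j}{d_j}
=U_D\Big(\sum_{j\in[m]}\ketbra{j}{j}\otimes\ketbra{0}{0}\Big)U_D^\dagger .
\end{equation}
The reflection $I-2\Pi$, controlled or not, costs two queries.
For a known set $\Lambda$ of size $k\ge1$, the uniform superposition over $\Lambda$ takes $\Ot(k)$ gates and no queries: prepare it over $[k]$ and relabel reversibly.

\subsection{Algorithmic primitives}

\begin{theorem}[Amplitude estimation {\cite[Theorem~12]{BHMT}}]
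\label{thm:AE}
Let $V$ be a unitary, $Q$ an orthogonal projector, and $p=\|QV\ket0\|^2$.
For each integer $M\ge1$, a fixed circuit with $O(M)$ controlled calls to $V$, $V^\dagger$, and $I-2Q$ yields, on measurement, a number $\bar p\in[0,1]$ such that
\[
|\bar p-p|\le \frac{2\pi\sqrt{p(1-p)}}{M}+\frac{\pi^2}{M^2}
\]
with probability at least $8/\pi^2$.
\end{theorem}

The error $e=|\sqrt{\bar p}-\sqrt p|$ in the amplitude satisfies
$|\bar p-p|\ge e\max(e,\sqrt p)\ge\frac23e\sqrt p+\frac13e^2$, so the displayed bound forces $e\le3\pi/M$.
A median of independent runs therefore estimates $\|QV\ket0\|$ within $\xi$, except with probability $\delta$, using $O(\xi^{-1}\log(2/\delta))$ calls.
Computing the median reversibly makes this a unitary circuit.

\begin{theorem}[Maximum finding from estimates {\cite[Theorem~2.4]{CdW}}, building on~\cite{DH}]
\label{thm:max}
Let $\xi,\delta_1,\delta_2\in(0,1)$ and let $a_0,\dots,a_{m-1}$ be real.
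Suppose a unitary $A$ maps $\ket j\ket0$ to $\ket j\ket{\psi_j}$, where measuring the first register of $\ket{\psi_j}$ gives $a_j$ within $\xi$ with probability at least $1-\delta_2$.
Then $O(\sqrt m\log(1/\delta_1))$ calls to $A$ and $A^\dagger$, and $\Ot(\sqrt m)$ other gates, find an index $j$ with $a_j\ge\max_i a_i-2\xi$, except with probability at most $\delta_1+1000\log_2(1/\delta_1)\sqrt{2m\delta_2}$.
\end{theorem}

For a total failure probability $\delta$, it suffices to take $\delta_1=\delta/2$ and $\delta_2$ inverse polynomial in $m/\delta$.

\section{The QOMP algorithm}
\label{sec:qomp}

QOMP has tolerances $\epsilon_i$ for overlaps and $\epsilon_f$ for norms.
In the setting of the recovery theorem, it starts from $\Lambda=\emptyset$, performs the following steps at most $K$ times, and outputs $\Lambda$.
\begin{enumerate}
\item \textbf{Exit condition.} Estimate $\|r_\Lambda\|$ within $\epsilon_f$. Stop if the estimate is at most $\epsilon/2$.
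\item \textbf{Atom selection.} Find $j\notin\Lambda$ for which $|\inner{d_j}{r_\Lambda}|$ is within $2\epsilon_i$ of the maximum. Add $j$ to $\Lambda$.
\end{enumerate}
The maximum is the same over $[m]$ as over $[m]\setminus\Lambda$, because $r_\Lambda$ is orthogonal to the atoms already chosen.
The rest of this section implements the two steps for an arbitrary dictionary.
Conditions on $\sigma_{\min}(D_\Lambda)$ are void when $\Lambda=\emptyset$.

\subsection{Preparing the residual}

\begin{lemma}[Residual preparation]
\label{lem:residual}
Let $|\Lambda|=k$, let $0<\gamma\le\sigma_{\min}(D_\Lambda)$, and let $t\ge1$ be an integer.
There is a circuit $V$, acting on ancillas and a signal register, whose zero-ancilla component $\tilde r=(\bra0\otimes I)V\ket0\ket0$ satisfies
\[
\|\tilde r-r_\Lambda\|\le2^{-t}.
\]
It makes one query to $U_s$ and $O(t\sqrt k/\gamma)$ queries to $U_D$, with $\Ot(k)$ other gates per query.
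\end{lemma}

\begin{proof}
If $k=0$, take $V=U_s$.
Otherwise let $L$ be the least power of two with $L\ge2\sqrt k/\gamma$.
Since $\gamma\le\|D_\Lambda\|_F=\sqrt k$, we have $L\le4\sqrt k/\gamma$.
Define
\[
\ket u=\frac1{\sqrt k}\sum_{j\in\Lambda}\ket j,\qquad
P=\ketbra{u}{u}\otimes I,\qquad
W=(2P-I)(I-2\Pi),
\]
and consider the following operator on the signal register:
\[
F=(\bra u\otimes I)\Big(\frac1L\sum_{\ell=0}^{L-1}W^\ell\Big)(\ket u\otimes I).
\]

\emph{$F$ fixes $E_\Lambda^\perp$.}
If $v\perp E_\Lambda$, then $\Pi(\ket u\otimes v)=0$, so both reflections in $W$ fix $\ket u\otimes v$.
Hence $Fv=v$ and $F^\dagger v=v$.
The second identity shows that $F$ maps $E_\Lambda$ into itself.

\emph{$F$ contracts $E_\Lambda$.}
If $v\in E_\Lambda$, write $v=\sum_{j\in\Lambda}x_jd_j$ with $\|x\|\le\|v\|/\gamma$, and put
\[
w=\sqrt k\sum_{j\in\Lambda}x_j\ket j\ket{d_j}.
\]
Then $\Pi w=w$ and $Pw=\ket u\otimes v$, so $\ket u\otimes v=\frac12(w-Ww)$.
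The sum in $F$ telescopes:
\begin{equation}
\|Fv\|\le\frac{\|w-W^Lw\|}{2L}\le\frac{\|w\|}{L}=\frac{\sqrt k\,\|x\|}{L}\le\frac{\|v\|}2 .
\end{equation}
Now $s-r_\Lambda$ lies in $E_\Lambda$ and has norm at most $1$.
Therefore $\|F^ts-r_\Lambda\|=\|F^t(s-r_\Lambda)\|\le2^{-t}$.

\emph{The circuit.}
Prepare two ancilla registers in the states $L^{-1/2}\sum_{\ell<L}\ket\ell$ and $\ket u$.
Apply $W^\ell$ controlled on $\ell$, using $L-1$ controlled copies of $W$, and undo both preparations.
The block of this unitary in which the ancillas start and end in $\ket0$ is exactly $F$.
Let $V$ apply $U_s$ and then this unitary $t$ times, with fresh ancillas each time.
Then $\tilde r=F^ts$, and $V$ makes fewer than $2tL$ queries to $U_D$.
\end{proof}

\subsection{Iteration cost}

There is no need to normalize $\tilde r$: its length and its overlaps with the atoms are already amplitudes of $V\ket0$.

\begin{theorem}[Cost of an iteration]
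\label{thm:iteration}
Let $|\Lambda|=k<m$, let $0<\gamma\le\sigma_{\min}(D_\Lambda)$, and let $\tau,\delta\in(0,1)$.
Each of the following can be computed with probability at least $1-\delta$:
\begin{enumerate}
\item an estimate of $\|r_\Lambda\|$ within $\tau$, using $\Ot(1/\tau)$ queries to $U_s$;
\item an index $j\notin\Lambda$ with $|\inner{d_j}{r_\Lambda}|\ge\max_{i\in[m]}|\inner{d_i}{r_\Lambda}|-\tau$, using $\Ot(\sqrt m/\tau)$ queries to $U_s$.
\end{enumerate}
The bounds for $U_D$ are larger by a factor $\Ot(1+\sqrt k/\gamma)$, and there are $\Ot(k+1)$ other operations per query.
\end{theorem}

\begin{proof}
Take $V$ from Lemma~\ref{lem:residual} with $t=\lceil\log_2(4/\tau)\rceil$, so that $\|\tilde r-r_\Lambda\|\le\tau/4$.
The projectors $Q=\ketbra{0}{0}\otimes I$ and $Q_j=\ketbra{0}{0}\otimes\ketbra{d_j}{d_j}$ satisfy
\[
\|QV\ket0\|=\|\tilde r\|,\qquad \|Q_jV\ket0\|=|\inner{d_j}{\tilde r}|.
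\]
These amplitudes are within $\tau/4$ of $\|r_\Lambda\|$ and $|\inner{d_j}{r_\Lambda}|$, respectively.

1) Estimate the first amplitude within $\tau/4$ by Theorem~\ref{thm:AE}.

2) Hold $j$ in a new register.
Applying $I-2\Pi$ to this register and the signal, controlled on the ancillas of $V$ being zero, performs $I-2Q_j$ coherently in $j$.
Amplitude estimation thus supplies the unitary $A$ of Theorem~\ref{thm:max}, for $a_j=|\inner{d_j}{\tilde r}|$ and $\xi=\tau/4$, with $\Ot(1/\tau)$ calls to $V$, $V^\dagger$, and this reflection.
The index found maximizes $a_j$ up to $\tau/2$, and hence $|\inner{d_j}{r_\Lambda}|$ up to $\tau$.
If it belongs to $\Lambda$, its overlap with $r_\Lambda$ is zero, and we replace it by any index outside $\Lambda$.

The costs follow from the cost of $V$.
\end{proof}

Taking $\tau=\epsilon_f$ in the first part and $\tau=\epsilon_i$ in the second also recovers the per-iteration query counts of Ref.~\cite[Theorem~33]{BVZ} for a unit-norm signal.

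\section{Exact sparse recovery under incoherence}
\label{sec:gap}

Condition~\eqref{eq:MI} makes every small Gram matrix diagonally dominant.
This controls both the cost of an iteration and the atom it selects.

\begin{lemma}[Conditioning and separation]
\label{lem:gap}
Assume~\eqref{eq:MI}, and let $S\subseteq[m]$ with $1\le|S|\le K$.
Then $1/\sqrt2\le\sigma_{\min}(D_S)\le1$.
Moreover, if $r\in E_S$ and $c=\max_{i\in S}|\inner{d_i}{r}|$, then
\[
c\ge\frac{\|r\|}{\sqrt{2K}},
\qquad\text{and}\qquad
|\inner{d_j}{r}|\le(1-\eta)c\quad\text{for all }j\notin S.
\]
\end{lemma}

\begin{proof}
With $\beta=1-(K-1)\mu$, condition~\eqref{eq:MI} reads $K\mu<(1-\eta)\beta$.
It follows that $1-\beta\le K\mu<\beta$, so $\beta>1/2$.
The Gram matrix $D_S^\dagger D_S$ has unit diagonal, so its least eigenvalue is at most $1$.
By Gershgorin's theorem, that eigenvalue is at least $\beta$.

Write $r=\sum_{i\in S}z_id_i$ and $Z=\max_i|z_i|$.
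Taking the overlap with an atom whose coefficient has modulus $Z$ gives $c\ge Z-(K-1)\mu Z=\beta Z$.
Consequently, for $j\notin S$,
\[
|\inner{d_j}{r}|\le K\mu Z\le(1-\eta)\beta Z\le(1-\eta)c .
\]
Finally, $\|r\|^2=\sum_{i\in S}\overline{z_i}\inner{d_i}{r}\le KZc\le2Kc^2$.
\end{proof}

\section{Learning sparse quantum states}
\label{sec:main}

\subsection{Recovering the support}

\begin{theorem}[Sparse recovery with QOMP]
\label{thm:main}
Let $\epsilon,\eta\in(0,1)$.
Suppose that $s\in E_{\Lopt}$, where $|\Lopt|\le K$ and $K$ satisfies~\eqref{eq:MI}.
Let $0<\epsilon_i\le\eta\epsilon/\sqrt K$ and $\epsilon_f=\epsilon/2$.
Execute both steps of QOMP by Theorem~\ref{thm:iteration} with $\tau=\epsilon_i/5$, which meets both tolerances.
Then the algorithm:
\begin{enumerate}
\item makes $\Ot(K\sqrt m/\epsilon_i)$ queries to $U_s$;
\item makes $\Ot(K^{3/2}\sqrt m/\epsilon_i)$ queries to $U_D$;
\item performs $\Ot(K^{5/2}\sqrt m/\epsilon_i)$ other quantum and classical operations;
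\item outputs, with probability at least $2/3$, a set $\Lambda\subseteq\Lopt$ with $\|r_\Lambda\|\le\epsilon$.
\end{enumerate}
In particular, for any $0<\gamma\le\sigma_{\min}(D_{\Lopt})$, the choice $\epsilon_i=\eta\gamma\epsilon/\sqrt K$ is allowed and gives the bounds~\eqref{eq:BVZ}.
The choice $\epsilon_i=\eta\epsilon/\sqrt K$ gives them without the factor $1/\gamma$.
\end{theorem}

\begin{proof}
1--3) By Lemma~\ref{lem:gap}, the number $1/\sqrt2$ is a valid singular value bound in Theorem~\ref{thm:iteration} for every set of at most $K$ atoms.
Use it, with $\delta=1/(6K)$.
Summing over at most $K$ iterations gives the costs.

4) By a union bound, all of the at most $2K$ calls succeed with probability at least $2/3$.
Assume that they do.
We show by induction that $\Lambda\subseteq\Lopt$.

Suppose this holds at the start of an iteration, so that $r_\Lambda\in E_{\Lopt}$.
If the algorithm does not stop, then $\|r_\Lambda\|>\epsilon/2-\tau\ge3\epsilon/10$.
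Apply Lemma~\ref{lem:gap} with $S=\Lopt$ and $r=r_\Lambda$.
It gives
\[
\eta c\ge\frac{\eta\|r_\Lambda\|}{\sqrt{2K}}
>\frac{3}{10\sqrt2}\,\frac{\eta\epsilon}{\sqrt K}
>\frac{\epsilon_i}5=\tau .
\]
The selected index $j$ therefore has $|\inner{d_j}{r_\Lambda}|\ge c-\tau>(1-\eta)c$.
By the same lemma $j\in\Lopt$, which completes the induction.

If the exit condition stops the algorithm, then $\|r_\Lambda\|\le\epsilon/2+\tau<\epsilon$.
Otherwise it has chosen $K$ distinct elements of $\Lopt$, so $\Lambda=\Lopt$ and $r_\Lambda=0$.

The final assertions follow by substitution, since $\gamma\le1$ by Lemma~\ref{lem:gap}.
\end{proof}

The statement on full support recovery~\cite[Corollary~41]{BVZ} follows at once.

\begin{corollary}[Exact support]
In the setting of Theorem~\ref{thm:main}, suppose that $s$ is at distance greater than $\epsilon$ from the span of every set of fewer than $|\Lopt|$ atoms.
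Then the output equals $\Lopt$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
No proper subset $\Lambda$ of $\Lopt$ has $\|r_\Lambda\|\le\epsilon$.
\end{proof}

\subsection{The accuracy margin}
\label{sec:margin}

The proof of Theorem~40 in Ref.~\cite{BVZ} infers $\|r_\Lambda\|>\epsilon$ from an estimate larger than $\epsilon/2$.
When the error may be as large as $\epsilon_f=\epsilon/2$, only $\|r_\Lambda\|>0$ follows.
In fact, those tolerances alone do not force $\Lambda\subseteq\Lopt$.
Take orthonormal atoms $d_0,d_1,d_2$, let $K=2$, and let $s=\sqrt{1-a^2}\,d_0+a\,d_1$ with $0<a\le\epsilon_i$.
After $d_0$ is chosen, the admissible norm estimate $a+\epsilon/2$ lets the loop continue, and $d_2$ is then an admissible selection.
Working at accuracy $\tau=\epsilon_i/5$ excludes this and changes the query bounds only by a constant factor.

\section{Conclusion}

The recovery theorem for QOMP follows from a telescoping sum and diagonal dominance, together with amplitude estimation and maximum finding.
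The saving comes from preparing the residual directly and leaving it unnormalized.
We have not revisited the other results of Ref.~\cite{BVZ}, on hardness, QRAM implementations, coefficient tomography, and incoherence estimation.
We also make no claim that the powers of $K$ are optimal.

\end{document}
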